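\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newenvironment{caselist}
 {\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}}{\end{enumerate}}

\newcommand{\Amod}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\SA}{\mathcal S_{\Amod}}
\newcommand{\Cl}{\operatorname{Cl}}
\newcommand{\Unr}{\operatorname{Unr}}
\newcommand{\eps}{\epsilon}
\newcommand{\ov}{\overline}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{The Structural Boundary of Nested Sequents\\ for Horn Frame Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

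\begin{document}
\maketitle

\begin{abstract}
We determine when Horn frame conditions can be captured by structural rules alone in a cut-free nested sequent calculus with the standard logical rules of quantified multimodal K. The logics considered have constant domains and are defined by finitely many equality-free Horn clauses and seriality conditions. Every set of sound rules that is closed under replacement of formulas is allowed. Such a logic has a complete calculus of this kind exactly when its frame conditions are \emph{reversible}: unravelling the Horn closure of a serial tree and closing it again must restore all incoming edges. In that case one transfer rule and the seriality rules suffice. Exactly nine of the fifteen constant-domain logics of the modal cube are reversible, and reversibility is undecidable already for indexed D, T, I, B, 4, and 5 principles. The propositional boundary is different. We characterize it for indexed D, T, I, and 4 principles by a condition testable in polynomial time. In the propositional modal cube, exactly K4, KD4, and S4 have no cut-free structural calculus.
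\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

A frame condition can enter a nested sequent calculus in two ways. A propagation rule sends a formula along an edge that the condition adds to the nested tree. A structural rule rearranges the tree and never inspects a formula. The second method keeps the rules for the connectives the same in every logic, a requirement known as Do\v{s}en's principle~\cite{wansing1998}. Br\"unnler and Stra{\ss}burger proposed it as a route to modular calculi that remain inside the modal language~\cite{bs2009,brunnler2010}.

Particular structural calculi have turned out to be incomplete. Marin and Stra{\ss}burger found that the structural rule for transitivity does not suffice, and they recovered modularity by adding logical rules~\cite{ms2014}. Tokuo met the same difficulty in the design of the first-order multimodal logic programming system MMLP~\cite[Section~3.12]{tokuo2026}. His raw structural calculus fails for one seriality axiom and two inclusion axioms, and MMLP runs on propagation rules with grammar certificates instead.

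Each of these counterexamples concerns one choice of rules. They leave open whether better structural rules exist, and they do not say which logics need propagation. We settle both questions for all constant-domain logics defined by finitely many equality-free Horn clauses and seriality conditions. This class contains every module of MMLP.

\subsection{Separation of logical rules from frame conditions}

The logical rules are fixed throughout. They are the usual rules for the Boolean connectives and quantifiers, the box rule, and the diamond rule for an immediate child. The structural rules are almost unrestricted. There may be infinitely many, they may have several premises, and they may carry arbitrary side conditions on the tree. They may also be merely admissible, so that no axiom or frame condition corresponds to them. We ask only that they preserve validity and remain applicable when formulas are replaced by other formulas.

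The obstruction is that a component has only one parent. To use a derived edge, proof search must place a copy of its target below a new parent. The copy can take its descendants along, but it may lose its ancestors. With quantifiers this loss matters, because the copy can introduce an eigenparameter that a former ancestor needs as a witness. Our main theorem shows that this is the only obstruction, and that no structural rule avoids it.

\subsection{Main results}

The central result is Theorem~\ref{thm:main}. For a Horn module $\Amod$ it proves the equivalence of four properties: some structural calculus is complete for the constant-domain logic of $\Amod$; the module is reversible; propagation is a derived rule of one canonical structural calculus $\SA$; and $\SA$ is complete. Reversibility is a property of graphs and does not mention proofs or formulas.

The criterion can be applied directly. In the constant-domain modal cube it fails exactly for KT, K4, KD4, S4, K5, and KD5. Among modules built from D, T, I, and 4 it holds only when the module does no more than impose seriality and identify indices. It fails for Nguyen's $\mathrm{KDI4_s5}$ with at least two indices, and it is not preserved by fusion. For the modules of MMLP it is undecidable.

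Without quantifiers, some losses of ancestors are harmless. Theorem~\ref{thm:forward} gives the exact propositional boundary for modules built from D, T, I, and 4, together with a polynomial time test. Theorem~\ref{thm:transitive} excludes every normal extension of K4 that has a Kripke frame with a strictly ascending chain of five worlds. In particular, no repair of the rules of~\cite{bs2009} gives a purely structural calculus for K4 or S4.

\subsection{Proof-theoretic context}

Our sequents are the indexed form of those in~\cite{brunnler2009}. Propagation calculi for quantified logics with path conditions are developed by Lyon and Orlandelli~\cite{lo2026} and by Tokuo~\cite{tokuo2026}. The saturation argument in Proposition~\ref{prop:saturation} is the standard one for such calculi. Our transfer rule generalizes the shift rule that Lyon and Orlandelli prove admissible.

When converse brackets are available, structural rules are much more effective. Kracht characterizes the properly displayable logics~\cite{kracht1996}, and Tiu, Ianovski, and Gor\'e give structural nested calculi for all propositional grammar logics with converse~\cite{tig2012}. Proposition~\ref{prop:converse} is the corresponding special case of our criterion. Burns and Zach prove cut-free completeness of structural calculi on linear sequents for K, KD, and KT~\cite{bz2021}. The positive half of Theorem~\ref{thm:forward} also works with linear sequents.

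Exact and limitative results on rule formats are known for other formalisms, for instance Terui's criterion for substructural sequent rules~\cite{terui2007} and Lellmann's analysis of hypersequent rules~\cite{lellmann2016}. Unravelling, bounded morphisms, and compactness are used as in~\cite{brv2001}. One of the three conditions in our propositional criterion is a variant of the NTS property of context-free grammars~\cite{bs1985}.

\subsection{Paper structure}

Section~\ref{sec:framework} defines Horn modules and structural calculi. Section~\ref{sec:main} proves the characterization, and Section~\ref{sec:applications} applies it. Section~\ref{sec:prop} treats propositional logics. The appendix justifies the polynomial time test.

\section{Structural framework}\label{sec:framework}

\subsection{Horn modules}

Fix a finite nonempty set $I$ of indices and a countable first-order signature without equality. The signature has a unary predicate symbol and infinitely many nullary ones, called \emph{atoms}. Formulas are built from literals $p(\bar t)$ and $\ov p(\bar t)$ and the constants $\bot,\top$ by $\land,\lor,\forall,\exists,\Box_i,\Diamond_i$. Negation and implication abbreviate their negation normal forms. A formula is \emph{propositional} when it has no quantifiers and its predicate symbols are atoms. Models have a constant domain and rigid terms.

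A \emph{graph} is a set with a binary relation $R_i$ for each $i\in I$. Its edges are written $(u,i,v)$. A \emph{tree} is a possibly infinite graph with a root from which every vertex is reached by exactly one path. A subtree contains the root, unless we speak of the subtree \emph{at} a vertex. Homomorphisms preserve indexed edges and need not preserve roots.

\begin{definition}[Horn module]
A \emph{Horn module} $\Amod$ is a finite set of seriality conditions $\mathrm D_i\colon\forall u\exists v\,R_i(u,v)$ and universally quantified clauses $\alpha_1\land\cdots\land\alpha_n\to\alpha$, where $n\geq0$ and each of $\alpha_1,\ldots,\alpha_n,\alpha$ has the form $R_i(u,v)$. It is \emph{basic} when its clauses belong to the families
\[
\begin{array}{rcl}
\mathrm T_i&:&R_i(u,u),\\
\mathrm I(i,j)&:&R_j(u,v)\to R_i(u,v),\\
\mathrm B(i,j)&:&R_i(u,v)\to R_j(v,u),\\
4(i,j,k)&:&R_j(u,v)\land R_k(v,w)\to R_i(u,w),\\
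5(i,j,k)&:&R_j(u,v)\land R_i(u,w)\to R_k(v,w).
\end{array}
\]
A \emph{forward module} is a basic module without B and 5 clauses. An \emph{$\Amod$-frame} is a nonempty graph that satisfies $\Amod$. A formula is \emph{valid} when it is true at every world of every model on an $\Amod$-frame, under every assignment.
\end{definition}

The basic modules are those of~\cite{tokuo2026}. For a graph $E$, let $\Cl(E)$ be its least extension on the same vertices that satisfies the clauses of $\Amod$. Induction on the derivation of an edge gives two facts.
\begin{enumerate}
\item[(C1)] A homomorphism $E\to E'$ is also a homomorphism $\Cl(E)\to\Cl(E')$.
\item[(C2)] Every edge of $\Cl(E)$ belongs to the closure of a finite subgraph of $E$.
\end{enumerate}
A graph is \emph{serial} when it satisfies the seriality conditions of $\Amod$. The closure of a nonempty serial graph is an $\Amod$-frame.

A homomorphism $h$ is a \emph{bounded morphism} when every edge leaving $h(x)$ is the image of an edge leaving $x$. If the valuation of the atoms is pulled back along $h$, then $x$ and $h(x)$ satisfy the same propositional formulas.

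A formula is \emph{strictly positive} when it is built from atoms and $\top$ by conjunctions and diamonds. A finite tree with a finite set of atoms at each vertex has a strictly positive \emph{description}. It is the conjunction of the atoms at the root and of the formulas $\Diamond_j\theta$, where $\theta$ describes the subtree at a $j$ child. The description is true at $w$ exactly when some homomorphism sends the root to $w$ and every vertex to a world satisfying its atoms.

\subsection{Structural calculi}

A \emph{nested sequent} is a finite tree, called its \emph{shape}, with a finite multiset of formulas at each vertex. The vertices are called \emph{components}. The sequent $\G=A_1,\ldots,A_n,[\Delta_1]_{i_1},\ldots,[\Delta_m]_{i_m}$ has the interpretation
\[
\sem{\G}=A_1\lor\cdots\lor A_n\lor\Box_{i_1}\sem{\Delta_1}\lor\cdots\lor\Box_{i_m}\sem{\Delta_m}.
\]
It is valid when $\sem\G$ is valid. Equivalently, it has no \emph{refutation}: there is no model on an $\Amod$-frame, assignment, and homomorphism $\iota$ from the shape to the frame such that every formula at a component $x$ is false at $\iota(x)$.

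The \emph{base calculus} has the initial sequents $\G\{\top\}$ and $\G\{p(\bar t),\ov p(\bar t)\}$ and the rules
\[
\frac{\G\{A,B\}}{\G\{A\lor B\}}\qquad
\frac{\G\{A\}\quad\G\{B\}}{\G\{A\land B\}}\qquad
\frac{\G\{\exists zA,A(t/z)\}}{\G\{\exists zA\}}\qquad
\frac{\G\{A(a/z)\}}{\G\{\forall zA\}}
\]
\[
\frac{\G\{[A]_i\}}{\G\{\Box_iA\}}\qquad
\frac{\G\{\Diamond_iA,[A,\Delta]_i\}}{\G\{\Diamond_iA,[\Delta]_i\}}.
\]
Here $\G\{\ \}$ is a context of any depth, and the eigenparameter $a$ is a variable that does not occur in the conclusion.

\begin{definition}[Structural calculus]
An \emph{inference} consists of finitely many premises and a conclusion, all of which are nested sequents. A \emph{structural rule} is a set of inferences with the following property. For every map $\sigma$ from formulas to formulas, replacing each member $A$ of each component by $\sigma(A)$ sends inferences of the set to inferences of the set. The rule is \emph{sound} when each of its inferences with valid premises has a valid conclusion.

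A \emph{structural calculus} is the base calculus together with any set of sound structural rules. The module $\Amod$ is \emph{structural} when some structural calculus derives every valid formula.
\end{definition}

Any schema written with contexts, brackets, and variables for sequents defines a structural rule, also when it has a side condition on shapes. Cut is not structural. Soundness is automatic for a calculus that derives exactly the valid sequents.

\begin{definition}[Transfer calculus]
The calculus $\SA$ adds two kinds of rules to the base calculus.
\begin{enumerate}
\item \emph{Seriality.} For $\mathrm D_i\in\Amod$, infer $\G\{\varnothing\}$ from $\G\{[\varnothing]_i\}$.
\item \emph{Transfer.} Infer a sequent of shape $T$ from a sequent of shape $T'$ when there is a homomorphism $g\colon T'\to\Cl(T)$ such that every formula at a component $x$ of the premise occurs at $g(x)$ in the conclusion.
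\end{enumerate}
\end{definition}

Both rules are structural, and their instances are decidable. Seriality is clearly sound. Transfer is sound because, by (C1), a refutation $\iota$ of the conclusion gives the refutation $\iota g$ of the premise. Weakening and contraction are instances of transfer. In $\SA$ we therefore treat components as sets and retain all principal formulas.

\subsection{Invariants of structural rules}

A sound rule need not preserve truth in a fixed model. The next lemma shows that it still preserves a useful kind of refutability. It is the only fact about arbitrary structural rules that we need.

Let $\mathcal K$ be a class of propositional Kripke models that is axiomatized by a first-order theory, where atoms are read as unary predicates on worlds. The models on $\Amod$-frames form such a class. Let $\tau$ map formulas to propositional formulas, and let $\Phi$ be a set of propositional formulas.

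\begin{definition}[Translated refutation]
A \emph{$(\tau,\Phi)$-refutation} of $\G$ consists of a model $N\in\mathcal K$, a set $X$ of worlds, and a homomorphism $\iota$ from the shape of $\G$ to $N$. The set $X$ is closed under successors, and $\Phi$ is true throughout $X$. Whenever a formula $A$ occurs at a component $x$, the world $\iota(x)$ belongs to $X$ and falsifies $\tau(A)$.
\end{definition}

\begin{lemma}[Structural steps]\label{lem:structural}
Suppose that the propositional inferences of a structural rule preserve validity in $\mathcal K$. If the conclusion of an inference of the rule has a $(\tau,\Phi)$-refutation, then so does some premise that contains only formulas of the conclusion.
\end{lemma}

\begin{proof}
Let $\G$ be the conclusion and $\G_1,\ldots,\G_n$ the premises. Let $\Phi^\Box$ consist of the members of $\Phi$ prefixed by arbitrary finite strings of boxes. For finite $\Psi\subseteq\Phi^\Box$, put $\sigma_\Psi(A)=\tau(A)\lor\neg\bigwedge\Psi$ if $A$ is a member of a component of $\G$, and $\sigma_\Psi(A)=\top$ otherwise.

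The sequent $\sigma_\Psi(\G)$ has a refutation in $\mathcal K$, so some $\sigma_\Psi(\G_k)$ has one. A refutation for $\Psi$ also serves for its subsets, and there are finitely many premises. Hence one $k$ works for all $\Psi$. The premise $\G_k$ contains only formulas of $\G$, since $\top$ cannot be falsified. Apply compactness to the standard translation, with one constant for each component of $\G_k$. This gives $N\in\mathcal K$ and $\iota$ that refute all the sequents $\sigma_\Psi(\G_k)$ at once. Let $X$ be the set of worlds of $N$ that satisfy $\Phi^\Box$.
\end{proof}

\section{Reversible modules}\label{sec:main}

\subsection{Characterization theorem}

For a vertex $r$ of a graph $E$, the \emph{unravelling} $\Unr(E,r)$ is the tree of finite paths from $r$. The path $\pi e$ is an $i$ child of $\pi$ when the edge $e$ has index $i$.

Let $T$ be a serial tree with root $r$. Throughout this section and the next, we write
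\[
U=\Unr(\Cl(T),r),\qquad h\colon\Cl(U)\to\Cl(T),
\]
where $h$ sends a path to its endpoint. The tree $U$ is serial. By (C1) the map $h$ is a homomorphism, and by construction it is a bounded morphism. For $v\in T$, let $\hat v\in U$ be the branch of $T$ from $r$ to $v$. The map $v\mapsto\hat v$ is a homomorphism $\Cl(T)\to\Cl(U)$, again by (C1).

\begin{definition}[Reversibility]
The map $h$ \emph{lifts incoming edges} if, for every $\xi\in U$ and every edge $(u,i,h(\xi))$ of $\Cl(T)$, there is an edge $(\pi,i,\xi)$ of $\Cl(U)$ with $h(\pi)=u$. The module $\Amod$ is \emph{reversible} when this holds for every serial tree $T$.
\end{definition}

The \emph{propagation rule} infers $\G\{\Diamond_iA\}_u\{\varnothing\}_v$ from $\G\{\Diamond_iA\}_u\{A\}_v$ whenever $(u,i,v)$ belongs to the closure of the shape. The components $u$ and $v$ may coincide. For basic modules this is the certificate rule of~\cite{tokuo2026}.

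\begin{theorem}[Structural boundary]\label{thm:main}
For every Horn module $\Amod$, the following conditions are equivalent.
\begin{enumerate}
\item $\Amod$ is structural.
\item $\Amod$ is reversible.
\item The propagation rule is derivable in $\SA$.
\item $\SA$ derives every valid nested sequent.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition 4 implies condition 1 by definition. Proposition~\ref{prop:derived} gives the implication from 2 to 3, Proposition~\ref{prop:saturation} the implication from 3 to 4, and Proposition~\ref{prop:necessity} the implication from 1 to 2.
\end{proof}

\subsection{Anchored paths}

Let $\xi\in U$. Suppose that the branch of $T$ to $h(\xi)$ has vertices $r=v_0,\ldots,v_n=h(\xi)$ and indices $k_1,\ldots,k_n$. We call $\xi$ \emph{anchored} when $\Cl(U)$ has a path with vertices $\xi_0,\ldots,\xi_n=\xi$ and indices $k_1,\ldots,k_n$ such that $h(\xi_m)=v_m$ for all $m$.

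\begin{lemma}[Anchor criterion]\label{lem:anchor}
For a serial tree $T$, the following conditions are equivalent.
\begin{enumerate}
\item[(a)] The map $h$ lifts incoming edges.
\item[(b)] Every $\xi\in U$ is anchored.
\item[(c)] Every edge of $\Cl(T)$ is the last edge of some anchored $\xi\in U$.
\end{enumerate}
Moreover, if $\xi$ is anchored and $h(\xi)=v$, then some homomorphism $f\colon\Cl(U)\to\Cl(U)$ satisfies $hf=h$ and $f(\hat v)=\xi$.
\end{lemma}

\begin{proof}
Let $S$ be a subtree of $U$, and let $f\colon S\to\Cl(U)$ be a homomorphism with $hf=h$. Extend it by $f(\pi e)=f(\pi)e$ for $\pi e\notin S$. By (C1), the extension is a homomorphism $\Cl(U)\to\Cl(U)$. It satisfies $hf=h$, so it sends anchored paths to anchored paths. The last assertion of the lemma follows by extending $\hat v_m\mapsto\xi_m$.

Condition (a) gives (b) by lifting the edges of the branch one at a time, starting from its end. Conversely, assume (b), and let $(u,i,v)$ be an edge with $v=h(\xi)$. If $f(\hat v)=\xi$ as above, then $(f(\hat u),i,\xi)$ is the required lift. Condition (b) gives (c), since $e=(u,i,v)$ is the last edge of $\hat ue$.

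Assume (c). We prove (b) by induction on the length of $\xi$. The empty path is anchored. Let $\xi=\pi e$, where $\pi$ is anchored and $h(\pi)=u$. Choose $f$ with $hf=h$ and $f(\hat u)=\pi$, and choose an anchored path $\pi'e$. On the prefixes $\zeta$ of $\pi'$, put $g(\zeta)=f(\widehat{h(\zeta)})$. This is a homomorphism with $hg=h$ and $g(\pi')=\pi$. Its extension sends $\pi'e$ to $\pi e$, so $\xi$ is anchored.
\end{proof}

\subsection{Completeness of transfer}

\begin{proposition}[Derived propagation]\label{prop:derived}
If $\Amod$ is reversible, then the propagation rule is derivable in $\SA$.
\end{proposition}

\begin{proof}
Let the conclusion have shape $T_0$ and contain $\Diamond_iA$ at $u$, and let $e=(u,i,v)$ belong to $\Cl(T_0)$. Extend $T_0$ to a serial tree $T$ by repeatedly adding $j$ children with $\mathrm D_j\in\Amod$. Put $\xi=\hat ue$. Lemma~\ref{lem:anchor} gives $f$ with $hf=h$ and $f(\hat v)=\xi$. Then $g(x)=f(\hat x)$ is a homomorphism $T_0\to\Cl(U)$ with $hg(x)=x$ and $g(v)=\xi$.

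By (C2), there is a finite subtree $U_0$ of $U$ such that $g$ is a homomorphism $T_0\to\Cl(U_0)$. Likewise, there is a finite subtree $T_1\supseteq T_0$ of $T$ such that $h$ restricts to a homomorphism $U_0\to\Cl(T_1)$. Read the following steps from the conclusion upward.
\begin{enumerate}
\item Use seriality to enlarge the shape from $T_0$ to $T_1$.
\item Use transfer along $h$ to reach the sequent of shape $U_0$ in which $\pi$ carries the formulas of $h(\pi)$.
\item Apply the diamond rule to $\Diamond_iA$ at $\hat u$ and its $i$ child $\xi$.
\item Use transfer along $g$ to return to the shape $T_0$.
\end{enumerate}
Before the last step, $g(x)$ carries all original formulas of $x$, and $g(v)$ also carries $A$. The last step can therefore reach the premise of the propagation rule.
\end{proof}

\begin{proposition}[Saturation]\label{prop:saturation}
If the propagation rule is derivable in $\SA$, then $\SA$ derives every valid nested sequent.
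\end{proposition}

\begin{proof}
Let $\G$ be underivable. Build an increasing chain of underivable sequents by applying rules backward, retaining principal formulas, and choosing an underivable premise each time. Use a fair schedule for the following countably many tasks at each component: decompose each disjunction, conjunction, universal formula, and box formula; instantiate each existential formula with each term; propagate each diamond formula along each closure edge with its index; and meet each seriality condition.

The union is a serial tree $T$ with sets $\Gamma_v$ of formulas. No $\Gamma_v$ contains $\top$ or complementary literals. On the frame $\Cl(T)$, take the term model with the identity assignment in which $p(\bar t)$ is true at $v$ exactly when $\ov p(\bar t)\in\Gamma_v$. By (C2), every edge of $\Cl(T)$ is present from some finite stage on, so all propagations along it were performed. Induction on formulas now shows that every member of $\Gamma_v$ is false at $v$. Thus $\G$ has a refutation.
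\end{proof}

\subsection{Test formulas}

For the rest of this section, suppose that $\Amod$ is not reversible. By Lemma~\ref{lem:anchor}, fix a serial tree $T$ and an edge $e=(u,i,v)$ of $\Cl(T)$ such that \emph{no path with last edge $e$ is anchored}. Let the branch to $v$ have vertices $r=v_0,\ldots,v_n=v$ and indices $k_1,\ldots,k_n$. Choose a finite subtree $T_0$ such that $e$ is an edge of $\Cl(T_0)$.

Take distinct atoms $q_x$ for $x\in T_0$ and a unary predicate $p$. For a formula $B$, put
\[
P(B)=q_{v_0}\land\Diamond_{k_1}\bigl(q_{v_1}\land\cdots\land\Diamond_{k_n}(q_{v_n}\land B)\cdots\bigr),
\]
and define
\[
F_\exists=\exists z\,P(\ov p(z)),\qquad F_\forall=\Diamond_i(q_v\land\forall z\,p(z)).
\]
Let $\G_0$ be the sequent of shape $T_0$ with $\ov q_x$ at each $x$, with $F_\exists$ at $r$, and with $F_\forall$ at $u$. The \emph{test formula} is $F=\sem{\G_0}$.

\begin{lemma}[Validity of the test]\label{lem:valid}
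The formula $F$ is valid.
\end{lemma}

\begin{proof}
Suppose that $\iota$ refutes $\G_0$. Each $q_x$ is true at $\iota(x)$, and $(\iota(u),i,\iota(v))$ is an edge by (C1). Since $F_\forall$ is false at $\iota(u)$, some element of the domain falsifies $p$ at $\iota(v)$. This element makes $F_\exists$ true at $\iota(r)$, a contradiction.
\end{proof}

We show that $F$ nevertheless has a translated refutation that survives every backward inference. Let $\mathcal K$ be the class of propositional models on $\Amod$-frames. Take a new atom $b$ and a new atom $p_t$ for each term $t$. The atom $b$ will mark copies of $v$ that have lost their branch. Put
\[
\tau(F_\exists)=\bot,\quad
\tau(F_\forall)=\ov q_u,\quad
\tau(\forall z\,p(z))=\ov b,\quad
\tau(p(t))=p_t,\quad
\tau(\ov p(t))=\ov p_t.
\]
On all other subformulas of $F$, let $\tau$ fix the literals $q_x,\ov q_x$ and commute with the outermost connective. Instances of quantified formulas count as subformulas, and the remaining values of $\tau$ are irrelevant. Let $\Phi$ consist of the formulas
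\begin{align*}
&\neg P(b),\tag{$\Phi$1}\\
&\neg P(\ov p_t)&&\text{for every term }t,\tag{$\Phi$2}\\
&q_u\land\Diamond_i(q_v\land\theta)\to\Diamond_i(b\land\theta)
 &&\text{for every strictly positive $\theta$ over the atoms }q_x.\tag{$\Phi$3}
\end{align*}
Call a sequent \emph{safe} when it consists of subformulas of $F$ and has a $(\tau,\Phi)$-refutation.

\begin{lemma}[Safety of the root]\label{lem:root}
The sequent consisting of $F$ is safe.
\end{lemma}

\begin{proof}
Use the frame $\Cl(U)$, and let $X=U$. Make $q_x$ true exactly on $h^{-1}(x)$, make $b$ true exactly at the paths that are not anchored, and make every $p_t$ true everywhere. A path witnessing $P(b)$ would anchor its own endpoint, so ($\Phi$1) holds. Condition ($\Phi$2) is immediate.

Suppose that the antecedent of ($\Phi$3) is true at $\pi$. Then $h(\pi)=u$, and $\theta$ is true at some member of $h^{-1}(v)$. Since $h$ is a bounded morphism, $\theta$ is true at every member of $h^{-1}(v)$, in particular at $\pi e$. This path is not anchored, by the choice of $e$. Hence ($\Phi$3) holds.

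Finally, the map $x\mapsto\hat x$ falsifies the translations of all formulas of $\G_0$. Thus $\tau(F)$ is false at $\hat r$.
\end{proof}

\subsection{Necessity of reversibility}

The diamond rule for $F_\forall$ is the one logical step that requires a new frame. The next lemma supplies it.

\begin{lemma}[Fresh copy]\label{lem:copy}
Let $N\in\mathcal K$, and let $\Phi$ be true on a set $X$ that is closed under successors. Let $(w,i,y)$ be an edge such that $w\in X$, $q_u$ is true at $w$, and $q_v$ is true at $y$. Attach a disjoint copy $Y$ of $\Unr(N,y)$ to $N$ by an $i$ edge from $w$ to its root $y'$, and let $N'$ be the closure of the result. Let $\rho\colon N'\to N$ be the identity on $N$ and the endpoint map on $Y$.

Then $N'$ is an $\Amod$-frame, $\rho$ is a bounded morphism, and $X'=\rho^{-1}(X)$ is closed under successors. If the valuation is pulled back along $\rho$ and $b$ is then made true at $y'$, the set $\Phi$ is true on $X'$.
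\end{lemma}

\begin{proof}
The graph before closure is serial, so $N'$ is an $\Amod$-frame. The map $\rho$ is a homomorphism before closure, and hence afterward by (C1). Outgoing edges lift inside $N$ and inside $Y$. Thus $\rho$ is a bounded morphism, $X'$ is closed under successors, and $\Phi$ is true on $X'$ under the pulled back valuation.

Making $b$ true at $y'$ does not affect ($\Phi$2). It preserves ($\Phi$3), in which $b$ occurs positively. Suppose that it makes $P(b)$ true at some $w_0\in X'$. The witnessing path must end at $y'$. By (C2), this path is already present when $Y$ is replaced by a suitable finite subtree $Y_0$ before closure. Let $N_0$ be this smaller closure.

Let $\theta$ be the description of $Y_0$, where each vertex carries the atoms $q_x$ true at it. Then $q_v\land\theta$ is true at $y$ in $N$. By ($\Phi$3), the world $w$ has an $i$ successor $y_0$ in $N$ that satisfies $b\land\theta$. Hence some homomorphism $Y_0\to N$ sends $y'$ to $y_0$ and preserves the atoms $q_x$. Together with the identity on $N$, it gives a homomorphism $\varphi\colon N_0\to N$ by (C1).

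The image of the witnessing path shows that $P(b)$ is true at $\varphi(w_0)$ in $N$. This world belongs to $X$, since it is either $w_0$ itself or reachable from $w$. This contradicts ($\Phi$1) in $N$.
\end{proof}

\begin{proposition}[Underivability of the test]\label{prop:necessity}
No structural calculus derives $F$. Hence a Horn module that is not reversible is not structural.
\end{proposition}

\begin{proof}
The root is safe by Lemma~\ref{lem:root}, and no initial sequent is safe. It suffices to show that every inference with a safe conclusion has a safe premise. Let $(N,X,\iota)$ be a $(\tau,\Phi)$-refutation of the conclusion.
\begin{caselist}
\item Case of a structural rule. Apply Lemma~\ref{lem:structural}.
\item Case of a Boolean rule, the box rule, or the diamond rule with a principal formula other than $F_\forall$. The translation commutes with the principal connective. The usual soundness argument therefore refutes a premise in the same model. Every component that receives a formula is mapped into $X$, because $X$ is closed under successors.
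\item Case of the existential rule. The principal formula is $F_\exists$. The new formula has translation $P(\ov p_t)$, which is false throughout $X$ by ($\Phi$2).
\item Case of the universal rule. The principal formula is $\forall z\,p(z)$ at some component $x$, so $b$ is true at $\iota(x)$. Let $a$ be the eigenparameter. Redefine $p_a$ to be true exactly where $b$ is false. This atom does not occur in the translated conclusion. The only member of $\Phi$ that contains it is $\neg P(\ov p_a)$, which now follows from ($\Phi$1). The translation $p_a$ of the new formula is false at $\iota(x)$.
\item Case of the diamond rule for $F_\forall$. Let it pass from a component $x$ to its $i$ child $x'$. Then $\iota(x)\in X$ satisfies $q_u$, and the new formula has translation $q_v\land\ov b$. If $q_v$ is false at $\iota(x')$, nothing needs to change. Otherwise apply Lemma~\ref{lem:copy} with $w=\iota(x)$ and $y=\iota(x')$. Let $\iota'$ send each component of the subtree at $x'$ to the image under $\iota$ of its path from $x'$, regarded as a vertex of $Y$. On other components let $\iota'$ agree with $\iota$. Then $\iota'$ is a homomorphism with $\rho\iota'=\iota$ and $\iota'(x')=y'$. The old translations remain false under the pulled back valuation. They contain $b$ only in the literal $\ov b$, so they stay false when $b$ is made true at $y'$. Now $q_v\land\ov b$ is false at $y'$, and $(N',X',\iota')$ refutes the premise.
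\end{caselist}
A derivation of $F$ would thus have a safe leaf, which is impossible. The second assertion follows from Lemma~\ref{lem:valid}.
\end{proof}

\section{Applications of the criterion}\label{sec:applications}

All logics in this section are first-order and have constant domains.

\subsection{Converse and forward modules}

\begin{proposition}[Modules with converses]\label{prop:converse}
Suppose that for every index $i$ there is an index $j$ such that $R_j$ is the converse of $R_i$ in all $\Amod$-frames. Then $\Amod$ is structural.
\end{proposition}

\begin{proof}
An edge $(u,i,h(\xi))$ of $\Cl(T)$ gives the edge $e'=(h(\xi),j,u)$. Then $(\xi e',i,\xi)$ belongs to $\Cl(U)$, so $\Amod$ is reversible.
\end{proof}

A forward module determines the productions $i\to\eps$ for $\mathrm T_i$, $i\to j$ for $\mathrm I(i,j)$, and $i\to jk$ for $4(i,j,k)$. Let $L_i\subseteq I^*$ be the set of words derivable from $i$, including $i$ itself. When $v$ equals $u$ or descends from $u$ in a tree, write $w(u,v)$ for the word on the path between them. Induction on derivations shows that the closure of a tree consists exactly of the triples $(u,i,v)$ for which $w(u,v)$ is defined and belongs to $L_i$.

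\begin{proposition}[Forward modules]\label{prop:forward}
A forward module is structural if and only if it has no T or 4 clause and $j\in L_i$ implies $i\in L_j$ for all indices $i,j$.
\end{proposition}

\begin{proof}
Suppose that $4(i,j,k)\in\Amod$. Take a serial tree with edges $(r,j,v)$ and $(v,k,v')$. The path with the single edge $(r,i,v')$ has no prefix ending at $v$, so $(v,k,v')$ does not lift there.

Suppose that there is no 4 clause but $\mathrm T_i\in\Amod$. Take a serial tree with an edge $(r,i,v)$, and let $\xi$ be $\hat v$ followed by $(v,i,v)$. Every edge into $\xi$ starts at $\xi$ or $\hat v$, so $(r,i,v)$ does not lift.

In the remaining case every $L_i$ consists of single letters. If $j\in L_i$ and $i\notin L_j$, take a serial tree with an edge $(r,j,v)$. The path $(r,i,v)$ has no incoming $j$ edge. If there is no such pair, every closure edge $e=(u,i,v)$ is parallel to a tree edge $(u,j,v)$ with $i\in L_j$. Then $(\hat u,j,\hat ue)$ belongs to $\Cl(U)$, so $\hat ue$ is anchored and Lemma~\ref{lem:anchor} applies.
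\end{proof}

\subsection{The modal cube}

\begin{corollary}[Quantified modal cube]\label{cor:cube}
Among the fifteen constant-domain logics of the modal cube, the structural ones are K, KD, KB, KDB, KTB, KB5, S5, K45, and KD45. The logics KT, K4, KD4, S4, K5, and KD5 are not structural.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:converse} covers the five symmetric logics. Proposition~\ref{prop:forward} covers K, KD, KT, K4, KD4, and S4.

For K45 and KD45, the closure of a tree relates every vertex to every nonroot vertex and has no other edges. If an edge leads from $u$ to $h(\xi)$, then $\xi$ is not the root of $U$, so an edge leads from $\hat u$ to $\xi$.

For K5 and KD5, the closure of a tree consists of the tree edges leaving the root and all pairs of nonroot vertices. Let $v$ be a child of $r$, and let $\xi$ be $\hat v$ followed by the loop at $v$. The only path ending at $r$ is the root of $U$, and $\xi$ is not its child. Hence the edge from $r$ to $v$ does not lift at $\xi$.
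\end{proof}

\begin{example}[Degrees of belief]
For $I=\{1,\ldots,m\}$, Nguyen's $\mathrm{KDI4_s5}$~\cite{nguyen2006} has all $\mathrm D_i$, $4(i,j,i)$, and $5(i,i,i)$, together with $\mathrm I(i,j)$ for $i>j$. Each clause derives an $i$ edge into a vertex from an edge into that vertex with index at most $i$. Let $m\geq2$, and let $T$ have an edge $(r,1,v)$. The path $(r,2,v)$ has no incoming $1$ edge in $\Cl(U)$. Thus the module is not structural.
\end{example}

\begin{example}[Failure under fusion]
Both K and KB are structural, but their fusion is not. It is given by $\{\mathrm B(1,1)\}$ over $I=\{1,2\}$. If $T$ has edges $(r,2,u)$ and $(u,1,v)$, then $\hat v$ followed by $(v,1,u)$ has no incoming $2$ edge in $\Cl(U)$.
\end{example}

\subsection{Undecidability}

\begin{theorem}[Undecidability of the boundary]
It is undecidable whether a basic module, given together with its index set, is structural.
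\end{theorem}

\begin{proof}
It is undecidable whether two context-free languages $K_1,K_2\subseteq\Sigma^+$ intersect~\cite{hu1979}. Take a new letter $\#$ and a primed copy of $\Sigma\cup\{\#\}$. Choose grammars in Chomsky normal form with disjoint nonterminals and start symbols $S_1,S_2$. The first generates $\#K_1$, and the second generates the primed reversals of the words of $\#K_2$. The indices are all terminals and nonterminals and two new symbols $o,t$. The module contains
\begin{enumerate}
\item $\mathrm D_a$ and $\mathrm B(a,a')$ for $a\in\Sigma\cup\{\#\}$,
\item $\mathrm I(X,c)$ for each production $X\to c$ and $4(X,Y,Z)$ for each production $X\to YZ$,
\item $4(o,S_1,S_2)$, $4(t,t,t)$, and $5(o,j,j)$ for every index $j$.
\end{enumerate}

Suppose that $w\in K_1\cap K_2$. Every world of an $\Amod$-frame starts a path labeled $\#w$. Following it and returning along primed edges shows that $R_o$ is reflexive. The 5 clauses then make every relation symmetric, and Proposition~\ref{prop:converse} applies.

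Suppose that $K_1\cap K_2=\varnothing$. Take a serial tree $T$ with indices in $\Sigma\cup\{\#,t\}$ that has edges $(r,t,v)$ and $(v,t,v')$. Close it first without the 5 clauses. An $o$ edge would require words $\#w_1\in\#K_1$ and $\#w_2\in\#K_2$ that are suffixes of the word on one branch. Both would start at its last $\#$, so $w_1=w_2$, which is impossible. Hence the 5 clauses never apply, and $\Cl(T)$ has no $o$ edge. Since $h$ is a homomorphism, neither has $\Cl(U)$. Its $t$ edges therefore arise from $4(t,t,t)$ alone. The edge $(v,t,v')$ does not lift at the path $(r,t,v')$, so the module is not reversible.
\end{proof}

\section{Propositional boundary}\label{sec:prop}

In this section all formulas and rules are propositional. A normal modal logic $\Lambda$ is \emph{structural} when some structural rules preserve membership of sequent interpretations in $\Lambda$ and, together with the base calculus, derive every member of $\Lambda$. A module is \emph{propositionally structural} when its set of valid propositional formulas is structural. Every reversible module has this property, because derivations in $\SA$ contain only subformulas of their root.

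\subsection{Weak Hintikka labelings}

Let $\lambda$ assign a set of formulas to each world of a frame. For every formula $A$ take an atom $\ell_A$, true at $w$ exactly when $A\in\lambda(w)$. A world $y'$ \emph{covers} $y$ when every strictly positive formula over these atoms that is true at $y$ is true at $y'$.

\begin{definition}[Weak Hintikka labeling]
The map $\lambda$ is a \emph{weak Hintikka labeling} when every world $w$ satisfies the following conditions.
\begin{enumerate}
\item[(H1)] The set $\lambda(w)$ contains neither $\top$ nor complementary literals.
\item[(H2)] It contains both disjuncts of each of its disjunctions and a conjunct of each of its conjunctions.
\item[(H3)] If $\Box_iA\in\lambda(w)$, then $A\in\lambda(y)$ for some $i$ successor $y$ of $w$.
\item[(H4)] If $\Diamond_iA\in\lambda(w)$, then every $i$ successor of $w$ is covered by an $i$ successor $y'$ of $w$ with $A\in\lambda(y')$.
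\end{enumerate}
\end{definition}

\begin{lemma}[Labeling obstruction]\label{lem:labeling}
Suppose that a frame validating $\Lambda$ has a weak Hintikka labeling in which some label contains a formula $F\in\Lambda$. Then $\Lambda$ is not structural.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the class of models in which $\Lambda$ is true everywhere. It is axiomatized by a first-order theory, and by the canonical model its valid formulas are exactly the members of $\Lambda$. Put $\tau(A)=\ov\ell_A$, and let $\Phi$ contain all formulas true throughout the labeled frame. Then $F$ has a $(\tau,\Phi)$-refutation. By (H1), no initial sequent has one.

Such refutations pass from a conclusion to some premise. For structural rules this is Lemma~\ref{lem:structural}. For the Boolean and box rules it follows from the formulas of $\Phi$ that express (H2) and (H3). Consider a diamond step for $\Diamond_iA$ from $x$ to its child $x'$. Let $\theta$ describe the subtree at $x'$, with the atom $\ell_B$ in place of each formula $B$. By (H4), the set $\Phi$ contains
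\[
\ell_{\Diamond_iA}\land\Diamond_i\theta\to\Diamond_i(\theta\land\ell_A).
\]
Its antecedent is true at $\iota(x)\in X$. The subtree can therefore be mapped anew below $\iota(x)$, and hence into $X$, so that $\ell_A$ is true at the image of $x'$. It follows that $F$ is underivable.
\end{proof}

\begin{theorem}[Transitive logics]\label{thm:transitive}
Let $\Lambda$ be a normal unimodal extension of K4. Suppose that some frame validating $\Lambda$ has distinct worlds $x_0Rx_1Rx_2Rx_3Rx_4$ such that $x_3Rx_2$ fails. Then $\Lambda$ is not structural.
\end{theorem}

\begin{proof}
The frame is transitive. Use the K4 theorem $\Diamond(\Box s\land\Diamond q)\to\Diamond(q\land\Box s)$, that is,
\[
F=\Box(\Diamond\ov s\lor\Box\ov q)\lor\Diamond(q\land\Box s).
\]
Put $F$ and its two disjuncts at $x_0$. Put $\Diamond\ov s\lor\Box\ov q$ and its two disjuncts at $x_3$. Put $\ov q$ at $x_1$ and $x_4$ and $q$ at all other worlds. Put $s$ at $x_2$ and $\ov s$ at all other worlds. Finally, put $\Box s$ at $x_1$ and $q\land\Box s$ at every world except $x_4$.

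Conditions (H1)--(H3) hold by inspection. Every successor of $x_3$ carries $\ov s$. The only successor of $x_0$ without $q\land\Box s$ is $x_4$. It is covered by $x_1$, which has all its labels and all its successors. Thus (H4) holds, and Lemma~\ref{lem:labeling} applies.
\end{proof}

A reflexive or irreflexive chain of five worlds shows that the theorem applies to K4, KD4, S4, K4.3, S4.2, S4.3, GL, and Grz.

\subsection{Separated grammars}

\begin{definition}[Separated module]
A forward module is \emph{separated} when the following conditions hold for all indices $i,j$ and words $x,y,z\in I^*$.
\begin{enumerate}
\item[(S1)] If $xy\in L_i$ and $yz\in L_j$, then one of $x,y,z$ is empty.
\item[(S2)] If $y\in L_i\cap L_j$ is nonempty, then $i\in L_j$ or $j\in L_i$.
\item[(S3)] If $y\in L_i$, $xyz\in L_j$, and at least two of $x,y,z$ are nonempty, then $xiz\in L_j$.
\end{enumerate}
\end{definition}

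\begin{theorem}[Propositional forward boundary]\label{thm:forward}
A forward module $\Amod$ is propositionally structural if and only if it is separated. In that case $\SA$ derives every valid propositional formula. The condition is decidable in polynomial time.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:sep-necessary} and~\ref{lem:sep-sufficient} with Lemma~\ref{lem:short} in the appendix.
\end{proof}

\begin{lemma}[Necessity of separation]\label{lem:sep-necessary}
A forward module that is not separated is not propositionally structural.
\end{lemma}

\begin{proof}
Take a violation, with $x=z=\eps$ in the case of (S2). Let $v_0,\ldots,v_n$ be a path labeled $xyz$, and put $c=|xy|$. Let $(a,b)$ be $(0,|x|)$ for (S1), $(0,0)$ for (S2), and $(|x|,0)$ for (S3). In each case $a\leq c$, $b<c$, and $a<n$, and the closure of the path contains $(v_a,i,v_c)$ and $(v_b,j,v_n)$.

Write $\Diamond_z$ for the string of diamonds indexed by $z$, and take atoms $p,q,s$. Form the sequent on this path with $\ov q$ at $v_c$, with $\ov s$ at $v_n$, and with
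\[
M_1=\Diamond_i(q\land\Diamond_zp)\text{ at }v_a,\qquad
M_2=\Diamond_j(s\land\ov p)\text{ at }v_b.
\]
Its interpretation $F$ is valid, since a refutation would falsify both $p$ and $\ov p$ at the image of $v_n$.

Attach a copy $v'_c,\ldots,v'_n$ of the final segment to $v_a$ by an edge $(v_a,i,v'_c)$. Attach a further copy $v^*$ of $v_n$ by an edge $(v_b,j,v^*)$. Close this tree, and add a world $\omega$ with edges of all indices from all worlds, including itself. The result is an $\Amod$-frame with the following property:
\begin{equation}\label{eq:missing}
(v_b,j,v'_n)\text{ is not an edge, and if $c=n$, then $(v_a,i,v^*)$ is not an edge.}
\end{equation}
For (S1), the vertex $v_b$ is not an ancestor of $v'_n$, and $c<n$. For (S2), we have $i\notin L_j$ and $j\notin L_i$. For (S3), we have $w(v_b,v'_n)=xiz\notin L_j$, and $c=n$ implies $a>b$, so that $v_a$ is not an ancestor of $v^*$.

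Label $v_m$ and each of its copies with the interpretation of the subsequent at $v_m$, and close the labels under taking disjuncts. Add $\Diamond_{z'}p$, for every suffix $z'$ of $z$ including $\eps$, at $\omega$ and at all primed vertices. Add $\ov p$ at $v^*$. Add $q$ wherever $\ov q$ is absent, and $s$ wherever $\ov s$ is absent. Finally, add each of $q\land\Diamond_zp$ and $s\land\ov p$ wherever one of its conjuncts is present. Conditions (H1)--(H3) hold by construction.

The world $v'_c$ covers $v_c$. Indeed, on the worlds reachable from $v_c$, send $v_m$ to $v'_m$ and fix the others. This map preserves labels and edges. If $a=c$, it sends $(v_a,i,v'_c)$ to a loop, which exists because $y=\eps\in L_i$. Similarly, $v^*$ covers $v_n$, since $v_n$ is a leaf of the tree.

We can now check (H4). It holds for the formulas $\Diamond_{z'}p$, because the primed vertices and $\omega$ form a set closed under successors. The formula $q\land\Diamond_zp$ is missing only at $v_c$ and, if $c=n$, at $v^*$. Hence (H4) holds for $M_1$ at $v_a$ by~\eqref{eq:missing} and the first covering. If $a=c$, then $M_1$ also occurs at $v'_c$, which has neither of these worlds as a successor. The formula $s\land\ov p$ is missing only at $v_n$ and $v'_n$. Hence (H4) holds for $M_2$ by~\eqref{eq:missing} and the second covering. Lemma~\ref{lem:labeling} completes the proof.
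\end{proof}

\begin{lemma}[Sufficiency of separation]\label{lem:sep-sufficient}
If $\Amod$ is separated, then $\SA$ derives every valid propositional formula.
\end{lemma}

\begin{proof}
Let $F$ be underivable. We construct a tree $T$ from the root downward, with a set $\Gamma_v$ of subformulas of $F$ at each vertex. The vertex $v$ receives one $i$ child for each $\Box_iA\in\Gamma_v$ and one for each $\mathrm D_i\in\Amod$.

To determine $\Gamma_v$, we transform an underivable sequent $H$ whose shape is a path. Some components of $H$ other than the last are \emph{marked} by proper ancestors $u$ of $v$, in their order in $T$, and contain exactly $\Gamma_u$. For a marked $u$, let $H(u)$ be the nonempty word from its component to the last component. A \emph{demand} at $v$ is a triple $(u,j,z)$ such that $u$ is a proper ancestor of $v$ and $w(u,v)z\in L_j$. It is \emph{met} when $u$ is marked and $H(u)z\in L_j$. The final sequent $H_v$ will have last component $\Gamma_v$ and will meet all demands with $z\neq\eps$.

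\emph{Initialization.} For the root, start with the sequent $F$. There are no demands. For a $k$ child $v$ of $v^-$, start with $H_{v^-}$, mark its last component by $v^-$, and append a $k$ child by the corresponding box or seriality rule. All demands at $v$ are met. This is immediate for $u=v^-$. For any other $u$, the triple $(u,j,kz)$ is a demand met by $H_{v^-}$.

\emph{Edges from ancestors.} Process the demands with $z=\eps$ in order of decreasing depth of $u$. For equal $u$, place $(u,i,\eps)$ before $(u,j,\eps)$ only if $i\in L_j$. Such an order exists by (S2). To process $(u,i,\eps)$, use transfer to replace the segment from the component of $u$ to the last component by a single $i$ edge. This is legal because $H(u)\in L_i$. Then use the diamond rule to add $A$ to the last component for every $\Diamond_iA\in\Gamma_u$. The sequent remains underivable.

Every unprocessed demand $(u',j,z)$ is still met. If $u'$ were deeper than $u$, then $z\neq\eps$ by the chosen order. The words $H(u)\in L_i$ and $H(u')z\in L_j$ before the step would then violate (S1). So $u'$ remains marked, and its word changes from some $xH(u)$ to $xi$. If $xz\neq\eps$, then $xiz\in L_j$ by (S3). Otherwise $i\in L_j$ by the chosen order.

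\emph{Local saturation.} Apply the Boolean rules in the last component, choosing underivable premises, whenever (H2) fails there. Suppose that $\eps\in L_i$ and that this component contains $\Diamond_iA$ but not $A$. Then use transfer to append a copy of it as an $i$ child, and add $A$ to the copy by the diamond rule. Each $H(u)$ becomes $H(u)i$, so the demands with $z\neq\eps$ remain met by (S3) with $y=\eps$. Every step enlarges the last component within the subformulas of $F$. The process therefore stops, and it defines $H_v$ and $\Gamma_v$.

The tree $T$ is serial, and its labels satisfy (H1)--(H3). If $(u,i,v)$ belongs to $\Cl(T)$ and $\Diamond_iA\in\Gamma_u$, then $A\in\Gamma_v$. This follows from the second stage when $u\neq v$ and from the third when $u=v$. Make an atom $p$ true at $v$ exactly when $\ov p\in\Gamma_v$. By induction, every member of $\Gamma_v$ is false at $v$ in $\Cl(T)$. Hence $F$ is not valid.
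\end{proof}

\begin{example}[Inclusions]
Tokuo's module $\{\mathrm D_3,\mathrm I(1,3),\mathrm I(2,3)\}$ violates (S2), so no structural rules repair his raw calculus for it. The module $\{\mathrm I(1,2)\}$ is separated, but by Proposition~\ref{prop:forward} it is not reversible. For this module the need for propagation is caused by the quantifiers.
\end{example}

\subsection{The propositional modal cube}

\begin{corollary}[Propositional modal cube]
The propositional logics of the modal cube that are not structural are exactly K4, KD4, and S4.
\end{corollary}

\begin{proof}
These three are excluded by Theorem~\ref{thm:transitive}. Nine others are structural by Corollary~\ref{cor:cube}, and KT is separated. It remains to treat K5 and KD5.

For these logics, propagation is derivable in sequents whose root contains no formula. Its source $u$ and target $v$ are then nonroot components. Use transfer to attach a copy $v'$ of the component $v$ below $u$, and apply the diamond rule. Then use transfer along the map that sends the root to $u$, sends $v$ to $v'$, and fixes the other components. This map is a homomorphism, because all nonroot vertices are related in the closure.

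Let $F$ be underivable in $\SA$. Saturate the root under the Boolean rules, obtaining an underivable set $\Gamma$. Create one child for each box formula of $\Gamma$, and one more in the case of KD5. Apply every diamond formula of $\Gamma$ to every child. Deleting $\Gamma$ by transfer leaves an underivable sequent $[\Delta_1],\ldots,[\Delta_n]$. Its root stays empty in the construction of Proposition~\ref{prop:saturation}, so that construction refutes it on the closure of a tree. Replace the root of this model by a world whose successors are exactly the $n$ original children, and make $p$ true there exactly when $\ov p\in\Gamma$. The frame is still an $\Amod$-frame, and truth at the other worlds is unchanged. By induction, every member of $\Gamma$ is false at the new root.
\end{proof}

\section{Conclusion}

For constant-domain logics of Horn modules, structural rules can replace propagation exactly when unravelling loses no incoming edge that the frame conditions cannot restore. When this holds, the transfer calculus is complete. When it fails, an explicit valid formula with one unary predicate and two quantifiers escapes every structural extension of the base calculus. For such a module, a complete execution calculus on these sequents needs a further rule that inspects formulas, such as the certificate rule of MMLP.

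The transfer rule has a global side condition, and we have not determined which reversible modules admit finitely many local structural schemas. The propositional boundary for general modules with B or 5 clauses also remains open, as does the boundary for varying domains.

\appendix

\section{Effective separation test}

Call a violation of (S1), (S2), or (S3) \emph{short} when $|xyz|\leq3$, where $x=z=\eps$ for (S2).

\begin{lemma}[Short violations]\label{lem:short}
A forward module without short violations is separated. Hence separation is decidable in polynomial time.
\end{lemma}

\begin{proof}
Every $w\in L_j$ with $|w|\geq2$ has a \emph{split}: a factorization $w=w_1w_2$ into nonempty words together with indices $a,b$ such that $ab\in L_j$, $w_1\in L_a$, and $w_2\in L_b$. To find one, take the lowest node of a derivation tree that yields all of $w$.

The \emph{weight} of a violation is the total length of the two words assumed to lie in $L_i$ and $L_j$. Suppose that there is no short violation, and take a violation of least weight $m$. By minimality and (S2), the following holds.
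\begin{enumerate}
\item[$(\dagger)$] If a nonempty word of length less than $m/2$ lies in $L_a\cap L_c$, then some single letter lies in $L_a\cap L_c$.
\end{enumerate}
\begin{caselist}
\item Case (S1). Take a split $xy=w_1w_2$. If $|w_1|<|x|$, then $w_2$ and $yz$ form a lighter violation of (S1). If $|w_1|>|x|$, then $w_1$ and $yz$ do. Hence there are $a,b$ with $ab\in L_i$ and $y\in L_b$. Symmetrically, there are $c,d$ with $cd\in L_j$ and $y\in L_c$. By $(\dagger)$, some letter $g$ lies in $L_b\cap L_c$. Then $ag\in L_i$ and $gd\in L_j$ form a short violation.
\item Case (S2). Take splits of $y$ for $L_i$ and for $L_j$. If they cut $y$ at different positions, the longer first factor and the longer second factor form a lighter violation of (S1). Otherwise two uses of $(\dagger)$ give a word of length two in $L_i\cap L_j$, which is a short violation.
\item Case (S3). Take a split $xyz=w_1w_2$ with indices $a,b$. If it cuts strictly inside $y$, then $y$ and one of $w_1,w_2$ form a lighter violation of (S1), because $xz\neq\eps$. By symmetry, we may therefore assume that $w_1=xyz'$ and $z=z'w_2$. If two of $x,y,z'$ are nonempty, minimality gives $xiz'\in L_a$. Otherwise $z'=\eps$ and exactly one of $x,y$ is nonempty, since $xy\neq\eps$. If $y=\eps$, a short instance of (S3) gives $aib\in L_j$. If $x=\eps$, then $(\dagger)$ gives a letter $g\in L_a\cap L_i$, and a short instance of (S3) applied to $gb\in L_j$ gives $ib\in L_j$. In all three situations $xiz\in L_j$, a contradiction.
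\end{caselist}
There are polynomially many short instances, and each is checked by a bounded number of membership tests for a context-free grammar.
\end{proof}

\begin{thebibliography}{99}

\bibitem{wansing1998}
H. Wansing, \emph{Displaying Modal Logic}, Kluwer, Dordrecht, 1998.

\bibitem{bs2009}
K. Br\"unnler and L. Stra{\ss}burger, ``Modular Sequent Systems for Modal Logic,'' in \emph{TABLEAUX 2009}, Lecture Notes in Computer Science, 5607, pp. 152--166, Springer, 2009.

\bibitem{brunnler2010}
K. Br\"unnler, \emph{Nested Sequents}, Habilitationsschrift, Universit\"at Bern, 2010, arXiv:1004.1845.

\bibitem{ms2014}
S. Marin and L. Stra{\ss}burger, ``Label-Free Modular Systems for Classical and Intuitionistic Modal Logics,'' in \emph{Advances in Modal Logic 10}, pp. 387--406, College Publications, 2014.

\bibitem{tokuo2026}
K. Tokuo, ``Multimodal Logic Programming with Full Formulas,'' arXiv:2608.14297, 2026.

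\bibitem{brunnler2009}
K. Br\"unnler, ``Deep Sequent Systems for Modal Logic,'' \emph{Archive for Mathematical Logic}, 48(6), 551--577, 2009.

\bibitem{lo2026}
T. S. Lyon and E. Orlandelli, ``Nested Sequents for Horn-Characterizable Quantified Modal Logics with Equality via Reachability Rules,'' arXiv:2604.18403, 2026.

\bibitem{kracht1996}
M. Kracht, ``Power and Weakness of the Modal Display Calculus,'' in H. Wansing (ed.), \emph{Proof Theory of Modal Logic}, pp. 93--121, Kluwer, 1996.

\bibitem{tig2012}
A. Tiu, E. Ianovski, and R. Gor\'e, ``Grammar Logics in Nested Sequent Calculus: Proof Theory and Decision Procedures,'' in \emph{Advances in Modal Logic 9}, pp. 516--537, College Publications, 2012.

\bibitem{bz2021}
S. Burns and R. Zach, ``Cut-Free Completeness for Modular Hypersequent Calculi for Modal Logics K, T, and D,'' \emph{The Review of Symbolic Logic}, 14(4), 910--929, 2021.

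\bibitem{terui2007}
K. Terui, ``Which Structural Rules Admit Cut Elimination? An Algebraic Criterion,'' \emph{The Journal of Symbolic Logic}, 72(3), 738--754, 2007.

\bibitem{lellmann2016}
B. Lellmann, ``Hypersequent Rules with Restricted Contexts for Propositional Modal Logics,'' \emph{Theoretical Computer Science}, 656, 76--105, 2016.

\bibitem{brv2001}
P. Blackburn, M. de Rijke, and Y. Venema, \emph{Modal Logic}, Cambridge University Press, 2001.

\bibitem{bs1985}
L. Boasson and G. S\'enizergues, ``NTS Languages Are Deterministic and Congruential,'' \emph{Journal of Computer and System Sciences}, 31(3), 332--342, 1985.

\bibitem{nguyen2006}
L. A. Nguyen, ``Multimodal Logic Programming,'' \emph{Theoretical Computer Science}, 360(1--3), 247--288, 2006.

\bibitem{hu1979}
J. E. Hopcroft and J. D. Ullman, \emph{Introduction to Automata Theory, Languages, and Computation}, Addison-Wesley, 1979.

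\end{thebibliography}
\end{document}
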